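# Central limit theorems for coherent risk measures with a given distortion bound: the exact condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

The associated distortion function of a law-invariant coherent risk measure gives the risk of a Bernoulli loss. We fix a continuous concave distortion function $\varphi$ and consider all risk measures whose associated distortion function is at most $\varphi$. For independent data with finite mean and finite $\varphi$-distorted risk, we find the necessary and sufficient condition for all their plug-in estimates to be $\sqrt n$-consistent. If the quantile function is continuous, the same condition characterizes convergence in law. It consists of a finite variance and the finiteness of an explicit mixed sequence norm. This norm also enters a formula, valid up to universal constants, for the worst expected error at every sample size $n\ge2$. The characterization extends to strongly mixing data with exponential or summable polynomial rates, where necessity refers to the class of all sequences with the given marginal and rate.

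## 1 Introduction

Belomestny and Krätschmer (2012) proved a central limit theorem for the plug-in estimate $\rho(F_n)$ of a general law-invariant coherent risk measure $\rho$. Their tail assumption involves $\rho$ only through the *associated distortion function* $\psi_\rho$, where $\psi_\rho(t)$ is the risk of losing one unit with probability $t$. For independent data with a piecewise smooth distribution function $F$ it reads

$$\text{(AI)}\qquad \int F(x)^{-1/2}(1-F(x))^{1/2}\,\psi_\rho(\lambda F(x))\,dx<\infty\quad\text{for some }\lambda\in(0,1/2).$$

Many risk measures share one associated distortion function. This suggests a question: *what is the best limit theorem that can be stated in terms of this function alone?* In other words, for which $F$ does a bound on the risks of Bernoulli losses force a central limit theorem?

Krätschmer et al. (2015) derived limit theorems from quasi-Hadamard differentiability. For general $\rho$ they also assume that $F$ is piecewise smooth and impose a sufficient integrability condition on $\psi_\rho$. Bartl and Tangpi (2023) gave non-asymptotic bounds under moment conditions. Kania (2026) showed that $\psi_\rho$ determines the moduli of continuity of $\rho$ and its uniform estimability on a bounded interval. The closest exact result we know is due to Beare and Kaji (2026): for independent integrable data, the integrated quantile process converges in the uniform norm if and only if the variance is finite and the quantile function is continuous. In our setting this corresponds to Lipschitz continuous distortions. Under strong mixing, the optimal condition for the mean is that of Doukhan et al. (1994), see also Bradley (1997). A single average value at risk was treated by Dedecker and Merlevède (2022).

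We answer the question for every continuous concave bound $\varphi$ on $\psi_\rho$. Cut the loss-tail part of the integral in (AI) into dyadic pieces. Condition (AI) adds these pieces up. The exact condition first groups them into blocks determined by $\varphi$. It takes a Euclidean norm on blocks where $\varphi$ is nearly linear and a logarithmically weighted maximum on blocks where $\varphi$ is nearly constant, and then adds the results. For independent data we also obtain matching upper and lower bounds for the worst expected error at each $F$ and $n\ge2$, in the spirit of the bounds of Bobkov and Ledoux (2019) for the Kantorovich distance.

Section 2 fixes the notation. Sections 3 and 4 state the results for independent and for dependent data. Auxiliary results are formulated in Section 5 and proved in Section 6, and Section 7 derives the main results from them. The appendix contains the moment estimates.

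## 2 Main setup

A distortion function is a nondecreasing map $\psi:[0,1]\to[0,1]$ with $\psi(0)=0$ and $\psi(1)=1$. For concave $\psi$ we write $\psi'$ for the right derivative and put

$$\rho_\psi(F)=\int_{-\infty}^0\psi(F(x))\,dx-\int_0^\infty[1-\psi(F(x))]\,dx .$$

The identity is denoted by $\iota$, so that $-\rho_\iota$ is the mean.

Fix a continuous concave distortion function $\varphi$. The set $\Psi_\varphi$ of concave distortion functions $\psi\le\varphi$ is convex, and it is compact in the uniform metric. Let $\mathcal R_\varphi$ be the class of risk measures

$$\rho=\sup_{\psi\in\Psi}\rho_\psi,\qquad \Psi\subseteq\Psi_\varphi\text{ nonempty and closed}.\tag{1}$$

Here $\psi_\rho=\sup_{\psi\in\Psi}\psi\le\varphi$. Conversely, by Proposition 5.1 of Belomestny and Krätschmer (2012), every law-invariant coherent risk measure that satisfies their continuity condition (AC) and $\psi_\rho\le\varphi$ has the form (1).

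Throughout, $F$ is a distribution function with left-continuous quantile function $q_F$ and

$$\int_{-\infty}^0\varphi(F(x))\,dx+\int_0^\infty[1-F(x)]\,dx<\infty .\tag{2}$$

Thus (1) defines a finite value $\rho(F)$ for all $\rho\in\mathcal R_\varphi$. The sequence $(X_i)_{i\in\mathbb Z}$ is strictly stationary with marginal $F$, and $F_n$ is the empirical distribution function of $X_1,\dots,X_n$.

For $k\ge1$ let

$$I_k=(2^{-k-1},2^{-k}],\qquad \varphi_k=\varphi(2^{-k}),\qquad M_k=2^k\varphi_k .$$

Then $\varphi_k\downarrow0$, $1\le M_1\le2$ and $M_k\le M_{k+1}\le2M_k$. Put $k_0=1$ and

$$k_{j+1}=\min\{k>k_j:\ \varphi_k\le\varphi_{k_j}/2\ \text{ and }\ M_k\ge2M_{k_j}\},$$

stopping with $k_{j+1}=\infty$ if there is no such $k$. This is the discretizing sequence of interpolation theory, see Gogatishvili and Pick (2003).

The *block* $K_j=\{k:k_j\le k<k_{j+1}\}$ is called *linear* if $M_k<2M_{k_j}$ for all $k\in K_j$, and *flat* otherwise. On a flat block we have $\varphi_k>\varphi_{k_j}/2$, so flat blocks are finite. For a nonnegative sequence $b$, let $b^*_{j,1}\ge b^*_{j,2}\ge\dots$ be its ordered entries in a flat block $K_j$, and define

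$$\|b\|_\varphi=\sum_{K_j\text{ linear}}\Big(\sum_{k\in K_j}b_k^2\Big)^{1/2}+\sum_{K_j\text{ flat}}\ \max_i\ b^*_{j,i}\sqrt{\log_2(1+i)} .$$

This quasi-norm is monotone in $b$ and satisfies

$$\sup_kb_k\le\|b\|_\varphi\le\sum_j\|b1_{K_j}\|_2\le\|b\|_1 .\tag{3}$$

We write $b^{[m]}$ for $b$ with all entries beyond the $m$-th replaced by zero.

## 3 Main results

In this section the $X_i$ are independent. Put

$$b_k=\int_{\{x:\,F(x)\in I_k\}}\frac{\varphi(F(x))}{\sqrt{F(x)}}\,dx ,$$

and consider the following two conditions.

**(AV)** $F$ has finite variance.

**(AB)** $\|b\|_\varphi<\infty$.

**Theorem 3.1.** *For any $F$ satisfying (2), the following are equivalent.*

1. *For every $\rho\in\mathcal R_\varphi$, the sequence $\sqrt n[\rho(F_n)-\rho(F)]$ is tight.*
2. $\sup_n\sqrt n\ \mathbb E\sup_{\rho\in\mathcal R_\varphi}|\rho(F_n)-\rho(F)|<\infty$.
3. *(AV) and (AB) hold.*

*If $q_F$ is continuous on $(0,1)$, they are also equivalent to the following statement.*

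4. *For every $\rho\in\mathcal R_\varphi$, the sequence $\sqrt n[\rho(F_n)-\rho(F)]$ converges in law.*

*In that case the limit for $\rho$ as in (1) is $\max\{G(\psi):\psi\in\Psi,\ \rho_\psi(F)=\rho(F)\}$. Here $G$ is a centered Gaussian process on $\Psi_\varphi$ with continuous paths and*

$$\mathbb E[G(\psi_1)G(\psi_2)]=\lim_{\delta\downarrow0}\iint_{\{\delta\le F\le1-\delta\}^2}\psi_1'(F(x))\,\psi_2'(F(y))\,\Gamma(x,y)\,dx\,dy,\tag{4}$$

*where $\Gamma(x,y)=F(x\wedge y)-F(x)F(y)$.*

*If (AV) holds and (AB) fails, then tightness fails for some $\rho\in\mathcal R_\varphi$ with $\psi_\rho=\varphi$.*

The next result needs neither (AV) nor (AB).

**Theorem 3.2.** *Let $F$ satisfy (2), and let $n\ge2$. Both*

$$\sup_{\rho\in\mathcal R_\varphi}\mathbb E|\rho(F_n)-\rho(F)|\qquad\text{and}\qquad\mathbb E\sup_{\rho\in\mathcal R_\varphi}|\rho(F_n)-\rho(F)|$$

*lie between two positive universal multiples of*

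$$\mathbb E\Big|\frac1n\sum_{i=1}^nX_i-\mathbb EX_1\Big|+\frac{\big\|b^{[\lfloor\log_2n\rfloor]}\big\|_\varphi}{\sqrt n}+\int_{\{F\le1/n\}}\varphi(F(x))\,dx .$$

For $\psi_\rho=\varphi$, the loss-tail part of (AI) says that $\|b\|_1<\infty$. We can decide when this cannot be weakened.

**Corollary 3.3.** *Condition (AB) is equivalent to $\|b\|_1<\infty$ for all $F$ satisfying (2) and (AV) if and only if there is $\lambda\in(0,1)$ with*

$$2\lambda\varphi(t)\le\varphi(\lambda t)\le\varphi(t)/2,\qquad0<t\le1/2 .\tag{5}$$

The proofs are given in Section 7.

**Remark 3.4.** Concavity of $\varphi$ is no real restriction. Let $\varphi_0$ be the associated distortion function of a risk measure satisfying (AC), and let $\varphi$ be its least concave majorant. The function $f=\varphi_0-\iota$ is a supremum of nonnegative concave functions, so $f(s)\le f(t)[s/t+(1-s)/(1-t)]$. The right side is affine in $s$, whence $\varphi-\iota\le2(\varphi_0-\iota)$. For $\rho\in\mathcal R_\varphi$, the associated distortion functions of $\rho_\iota$ and $(\rho+\rho_\iota)/2$ are therefore at most $\varphi_0$. Hence statement 1 is unchanged if it is required only for those $\rho$ with $\psi_\rho\le\varphi_0$.

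**Example 3.5.** Let $\varphi$ be Lipschitz continuous, as for expectiles. Then $M_k$ is bounded, there are finitely many blocks, and (AV) implies (AB), see (8) below. So a finite variance is the exact condition.

**Example 3.6.** The one-sided moment risk measures have $\psi_\rho(t)=t+a(1-t)t^{1/p}$. For $p>1$ and $0<a\le1$ this function is concave and satisfies (5). The loss-tail part of (AI) is thus the best condition that can be based on $\psi_\rho$.

**Example 3.7.** Let $\varphi(t)=\Phi(\Phi^{-1}(t)+\theta)$ with $\theta>0$ be the transform of Wang (2000), where $\Phi$ is the standard normal distribution function. Then $M_k\sim c\exp(\theta\sqrt{2k\ln2})$. The blocks are eventually linear, with $k_j$ of order $j^2$ and $|K_j|$ of order $j$. Suppose that $q_F$ is continuous and bounded above, and that for some $\beta>0$ and all small $u$

$$q_F(u)=-u^{-1/2}\exp\big(-\theta\sqrt{2\ln(1/u)}\big)\,(\ln(1/u))^{-\beta}.$$

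Then $b_k$ has order $k^{-\beta}$, and the $j$-th block contributes a term of order $j^{1/2-2\beta}$. So (AB) holds exactly for $\beta>3/4$, whereas (AI) requires $\beta>1$. The worst expected error has order $n^{-1/2}(\ln n)^{3/4-\beta}$ for $\beta<3/4$, and $n^{-1/2}\ln\ln n$ for $\beta=3/4$.

**Example 3.8.** Let $\varphi(t)=c(\ln\ln(1/t))^{-\beta}$ near zero, with $\beta>0$, and let $F(x)=1-e^{-x^2}$ for $x\ge0$. Then $b_k$ has order $\varphi_k$, so (AI) fails for every $\beta$. The blocks are eventually flat, and $\ln|K_j|$ has order $\varphi_{k_j}^{-1/\beta}$. The $j$-th block contributes a term of order $\varphi_{k_j}^{1-1/(2\beta)}$. Thus the limit theorem holds throughout $\mathcal R_\varphi$ exactly for $\beta>1/2$.

**Discussion.** Take for $\varphi$ the least concave majorant of $\psi_\rho$. By Remark 3.4 and (3), condition (AI) implies (AB), and it also implies (AV). The smoothness assumption of Belomestny and Krätschmer (2012) makes $q_F$ continuous. Their convergence result is therefore contained in Theorem 3.1, which also admits singular distributions and infinitely many atoms.

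Continuity of $q_F$ is needed for the stated form of the limit, since a gap in the support can give a single L-statistic a non-normal limit (Stigler (1973)). We stress that necessity concerns the class $\mathcal R_\varphi$. An individual risk measure may need less: the average value at risk, for instance, ignores the gain tail.

## 4 Extension to dependent data

Let $\alpha(i)$, $i\ge1$, be the strong mixing coefficients of $(X_i)$. Put $\alpha(0)=1$ and $\alpha^{-1}(u)=\#\{i\ge0:\alpha(i)>u\}$. Fix a nonincreasing function $L$ on $(0,1]$ with $L(1)=1$ such that $u^\kappa L(u)$ is nondecreasing for some $\kappa\in(0,1)$.

**(AM)** There is a constant $C_0$ with $\alpha^{-1}(u)\le C_0L(u)$ for all $u\in(0,1)$.

The choice $L=1$ covers independent data. Exponential mixing corresponds to $L(u)=1+\frac12\ln(1/u)$. The rate $\alpha(i)=O(i^{-\theta})$, $\theta>1$, corresponds to $L(u)=u^{-1/\theta}$.

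From now on we use the more general definition

$$b_k=\int_{\{x:\,F(x)\in I_k\}}\varphi(F(x))\sqrt{\frac{L(F(x))}{F(x)}}\,dx ,$$

and the following conditions, the first of which is that of Doukhan et al. (1994).

**(AV′)** $\int_0^1L(u\wedge(1-u))\,q_F(u)^2\,du<\infty$.

**(AB′)** $\|b\|_\varphi<\infty$.

**Theorem 4.1.** *Let $F$ satisfy (2).*

*(a) Under (AM), (AV′) and (AB′), statements 1 and 2 of Theorem 3.1 hold. If $q_F$ is continuous on $(0,1)$, so does statement 4. The limit is as described there, with*

$$\Gamma(x,y)=\sum_{i\in\mathbb Z}\big[\mathbb P(X_0\le x,X_i\le y)-F(x)F(y)\big].$$

*(b) If (AV′) or (AB′) fails, there are a strictly stationary sequence with marginal $F$ satisfying (AM) and a risk measure $\rho\in\mathcal R_\varphi$ for which $\sqrt n[\rho(F_n)-\rho(F)]$ is not tight. If (AV′) holds, one can take $\psi_\rho=\varphi$. If $L=1$, one can take the sequence independent.*

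**Remark 4.2.** For exponential mixing, the exact conditions are $\mathbb E[X_1^2\ln(1+|X_1|)]<\infty$ and condition (AB) of Section 3 with its $k$-th entry multiplied by $\sqrt k$. Condition (AI′) of Belomestny and Krätschmer (2012) requires at least a factor $2^{\delta k}$, with $\delta>0$, and the $\ell^1$-norm. For polynomial mixing every $\theta>1$ is covered, whereas Example 3.4 of Krätschmer et al. (2015) assumes $\theta>1+\sqrt2$.

## 5 Auxiliary results

We assume (AM). The symbols $\lesssim$ and $\gtrsim$ hide constants that depend only on $\kappa$ and $C_0$. For independent data we take $L=1$, $\kappa=1/2$ and $C_0=1$, so the constants are universal.

By the randomized probability integral transform we may write $X_i=q_F(U_i)$, where $(U_i)$ is stationary, has uniform marginals and satisfies (AM). Let $H_n$ be the empirical distribution function of $U_1,\dots,U_n$, and let $Z_n(t)=\sqrt n[H_n(t)-t]$. Let $\mu$ be the image under $F$ of Lebesgue measure on $\{0<F<1\}$. It is finite on compact subsets of $(0,1)$, and it has no atoms exactly when $q_F$ is continuous. For $J\subseteq(0,1)$ put

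$$\mathcal D_n(\psi;J)=\sqrt n\int_J[\psi(H_n(t))-\psi(t)]\,\mu(dt),\qquad\mathcal D_n(\psi)=\mathcal D_n(\psi;(0,1)).$$

Since $F_n=H_n\circ F$, we have $\mathcal D_n(\psi)=\sqrt n[\rho_\psi(F_n)-\rho_\psi(F)]$, and hence

$$\sqrt n\sup_{\rho\in\mathcal R_\varphi}|\rho(F_n)-\rho(F)|=\sup_\psi|\mathcal D_n(\psi)|.\tag{6}$$

Suprema over $\psi$ are taken over $\Psi_\varphi$. By (2) and dominated convergence, $\rho_\psi(F)$ and $\mathcal D_n(\psi;J)$ are continuous affine functions of $\psi\in\Psi_\varphi$.

Let $\bar\mu$ be the image of $\mu|_{(1/2,1)}$ under $t\mapsto1-t$, and set

$$a_k=\int_{I_k}\sqrt{tL(t)}\,\mu(dt),\qquad\bar a_k=\int_{I_k}\sqrt{tL(t)}\,\bar\mu(dt).$$

Then

$$M_ka_k\le b_k\le2M_ka_k .\tag{7}$$

In particular, by (3),

$$\|b\|_\varphi\le C_\varphi\|a\|_2\quad\text{if }\varphi\text{ is Lipschitz continuous.}\tag{8}$$

Put $A_n(t)=nt/L(t)$. This function is increasing, and $2\le A_n(t)/A_n(t/2)\le4$. Let $N$ be the largest integer $k\ge0$ with $A_n(2^{-k})\ge1$, and let $\tau=2^{-N-1}$. For $t\in I_k$ we have

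$$A_n(t)\ge2^{N-k-2}\ \text{ if }k\le N,\qquad A_n(t)\le2^{N-k+1}\ \text{ if }k>N.\tag{9}$$

**Lemma 5.1.** *There are $p>2$ and $c,\varepsilon,x_0>0$, depending only on $\kappa$ and $C_0$, such that the following hold.*

*(a) $\mathbb E[Z_n(t)-Z_n(s)]^2\lesssim(t-s)L(t-s)$ for $0\le s<t\le1$.*

*(b) For $t\in(\tau,1/2]$ and $x\ge x_0$,*
$$\mathbb E\big(|Z_n(t)|/\sqrt{tL(t)}-x\big)^+\lesssim e^{-cx^2}+A_n(t)^{-\varepsilon}.$$

*(c) Let $J=I_k\cup\dots\cup I_l$ and $\sigma^2=a_k^2+\dots+a_l^2$. Then $\mathbb E(\int_JZ_n\,d\mu)^2\lesssim\sigma^2$. If $l\le N$, then $\mathbb E\sup_{J'}|\int_{J'}Z_n\,d\mu|^p\lesssim\sigma^p$, where $J'$ ranges over the subintervals of $J$.*

*(d) Let $B$ be a continuous centered Gaussian process with covariance $\sum_{i\in\mathbb Z}[\mathbb P(U_0\le s,U_i\le t)-st]$. Such a process exists, and $Z_n\to B$ in law in $L^2(J,\mu)$ for every interval $J$ with closure in $(0,1)$.*

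*(e) Condition (AV′) is equivalent to $\|a\|_2+\|\bar a\|_2<\infty$.*

The proof is in the appendix. The next two results give sufficiency.

**Proposition 5.2.** *For every $n$,*

$$\mathbb E\sup_\psi|\mathcal D_n(\psi;(0,\tfrac12])|\lesssim\|b^{[N]}\|_\varphi+\sqrt n\int_{(0,\tau]}\varphi\,d\mu\lesssim\|b\|_\varphi,$$

$$\mathbb E\sup_\psi|\mathcal D_n(\psi;(\tfrac12,1))|\lesssim\|\bar a^{[N]}\|_2+\sqrt n\int_{(0,\tau]}t\,\bar\mu(dt)\lesssim\|\bar a\|_2 .$$

**Proposition 5.3.** *If (AV′) and (AB′) hold and $\mu$ has no atoms, then $\mathcal D_n$ converges in law in $C(\Psi_\varphi)$ to a centered Gaussian element $G$ with covariance (4), where $\Gamma$ is as in Theorem 4.1.*

For necessity we need an unfavourable sequence and a family of test distortions. The sequence is a moving minimum of a Poisson process, a type of construction familiar from extreme value theory (Deheuvels (1983)).

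**Lemma 5.4.** *There is a stationary sequence $(U_i)$ with uniform marginals and the following properties.*

*(a) It satisfies (AM) with $C_0=4$, and it is independent if $L=1$.*

*(b) All $U_i$ are nonincreasing functions of one Poisson process.*

*(c) The process $B$ has the law of $(1-t)W(h(t))$. Here $W$ is a Brownian motion, $h$ is continuous and nondecreasing, $h(0)=0$, and $h(t)-h(t/2)\ge tL(t)/4$ for $0<t\le1/2$.*

Call an index $k$ *admissible* if $M_k\ge4$. Admissible indices are at least $2$, and all indices outside $K_0\cup K_1$ are admissible. A *selection* is a finite, possibly empty, set $\pi$ of admissible indices with at most one element in each block. Put

$$\chi_k(t)=M_k\int_0^t\big[1\wedge(2-2^ku)^+\big]du,\qquad\chi_\pi=\frac1{24}\sum_{k\in\pi}\chi_k,\qquad\psi_\pi=\chi_\pi+(1-\chi_\pi(1))\,\iota .$$

**Lemma 5.5.** *For every selection $\pi$ we have $\chi_\pi\le\varphi/2$, and $\psi_\pi$ is a Lipschitz continuous member of $\Psi_\varphi$. Moreover, for $t\in(0,1)$ and $u\in[0,1]$,*

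$$|\chi_\pi(u)-\chi_\pi(t)-\chi_\pi'(t)(u-t)|\le4\varphi(t)(u-t)^2/t^2 .$$

**Proposition 5.6.** *Let $B$ be as in Lemma 5.4. Let $m\ge1$, $0<\delta\le2^{-m-1}$ and $J=(\delta,1/2]$. Put $T=\max_\pi\int_J\chi_\pi'B\,d\mu$, the maximum being over all selections $\pi\subseteq\{1,\dots,m\}$. Then*

$$\|b^{[m]}\|_\varphi\lesssim\mathbb ET+\|a^{[m]}\|_2,\qquad\mathbb ET^2\le(1+2\pi)(\mathbb ET)^2,\qquad\operatorname{Var}\int_JB\,d\mu\gtrsim\|a^{[m]}\|_2^2 ,$$

*where in the second inequality $\pi=3.14\ldots$*

## 6 Proofs of the auxiliary results

**Proof of Proposition 5.2.** Since $\sqrt n=\sqrt{A_n(t)L(t)/t}$, (9) gives

$$\sqrt n\int_{(0,\tau]}\varphi\,d\mu\le\sum_{k>N}2^{(N-k+1)/2}b_k\lesssim\sup_kb_k .$$

The same argument applies to $\bar\mu$. This proves the second inequality in both lines.

By Jensen's inequality, $\mathbb E\sup_\psi|\psi(H_n(t))-\psi(t)|\le2\varphi(t)$. This settles the interval $(0,\tau]$.

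*Linearization on $(\tau,1/2]$.* Let $V(t)=H_n(t)\vee(t/2)$ and

$$w(t)=\int_0^1\psi'\big((1-s)t+sV(t)\big)\,ds .$$

The weight $w$ is random, but it is nonincreasing, and $0\le w(t)\le\psi'(t/2)\le2\varphi(t)/t$. Furthermore,

$$\big|\psi(H_n(t))-\psi(t)-w(t)(H_n(t)-t)\big|\le2\varphi(t)1_{\{H_n(t)<t/2\}} .$$

By Lemma 5.1(a), $\mathbb P(H_n(t)<t/2)\lesssim1/A_n(t)$. Replacing $\mathcal D_n(\psi;(\tau,1/2])$ by $\int_{(\tau,1/2]}wZ_n\,d\mu$ therefore causes an error whose supremum over $\psi$ has expectation

$$\lesssim\sqrt n\int_{(\tau,1/2]}\frac{\varphi}{A_n}\,d\mu\lesssim\sum_{k\le N}2^{-(N-k)/2}b_k\lesssim\|b^{[N]}\|_\varphi .$$

It remains to bound $\int_JwZ_n\,d\mu$, where $J$ is the union of the $I_k$ with $k\in K:=K_j\cap\{1,\dots,N\}$.

*Linear blocks.* Here $w\le8M_{k_j}$ on $J$, and the level sets of $w$ are intervals. Thus

$$\Big|\int_JwZ_n\,d\mu\Big|\le8M_{k_j}\sup_{J'}\Big|\int_{J'}Z_n\,d\mu\Big| .$$

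By Lemma 5.1(c) and (7), the right side has expectation $\lesssim(\sum_{k\in K}b_k^2)^{1/2}$.

*Flat blocks.* Discard the indices with $a_k=0$ and put $\zeta_k=a_k^{-1}\int_{I_k}|Z_n|\,d\mu$. On $I_k$ we have $w\le\psi'(2^{-k-2})$. Also

$$a_k\le\frac{2^{1-k}b_k}{\varphi_{k_j}},\qquad\sum_{k\ge k_j}2^{-k}\psi'(2^{-k-2})\le8\psi(2^{-k_j-2})\le8\varphi_{k_j}.$$

Consequently $|\int_JwZ_n\,d\mu|\le16\max_{k\in K}b_k\zeta_k$. Jensen's inequality, Lemma 5.1(b) and (9) give

$$\mathbb E(\zeta_k-x)^+\lesssim e^{-cx^2}+2^{-\varepsilon(N-k)},\qquad x\ge x_0 .$$

Let $i(k)$ be the rank of $b_k$ in a decreasing ordering of $(b_k)_{k\in K}$, and let $\beta=\max_{k\in K}b_k\sqrt{\log_2(1+i(k))}$. Put $x_k=C\sqrt{\log_2(1+i(k))}$, with $C\ge x_0$ and $cC^2\ge2$. Then

$$\mathbb E\max_{k\in K}b_k\zeta_k\le C\beta+\beta\sum_{k\in K}\mathbb E(\zeta_k-x_k)^+\lesssim\beta .$$

Summing over the blocks proves the first line.

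*The interval $(1/2,1)$.* Define $w$ with $V=H_n$. Then $\psi(H_n(t))-\psi(t)=w(t)(H_n(t)-t)$, the function $w$ is nonincreasing, and $w(t)\le\psi(t)/t\le2$. On $(1/2,1-\tau)$ we argue as for a linear block, applying Lemma 5.1(c) to $(1-U_i)$ and $\bar\mu$. On $[1-\tau,1)$ we use $\mathbb E|H_n(t)-t|\le2(1-t)$. ∎

**Proof of Proposition 5.3.** Let $J_\delta=[\delta,1-\delta]$ and $e_n=\sup_t|H_n(t)-t|$. By Lemma 5.1(a) and monotonicity, $e_n\to0$ in probability. If $e_n<\delta/2$, then

$$\Big|\mathcal D_n(\psi;J_\delta)-\int_{J_\delta}\psi'Z_n\,d\mu\Big|\le\int_{J_\delta}[\psi'(t-e_n)-\psi'(t+e_n)]\,|Z_n(t)|\,\mu(dt).$$

The bracket is at most $2/\delta$. By Fubini's theorem for the measure $-d\psi'$, its $\mu$-integral over $J_\delta$ is at most $(2/\delta)\sup_s\mu(J_\delta\cap[s-e_n,s+e_n])$. This tends to zero in probability because $\mu$ has no atoms. By the Cauchy–Schwarz inequality, the left side tends to zero in probability, uniformly in $\psi$.

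If $\psi_i\to\psi$ in $\Psi_\varphi$, then $\psi_i'\to\psi'$ outside a countable set. Hence $f\mapsto(\int_{J_\delta}\psi'f\,d\mu)_\psi$ is a bounded linear map from $L^2(J_\delta,\mu)$ to $C(\Psi_\varphi)$. By Lemma 5.1(d), $\mathcal D_n(\cdot;J_\delta)$ converges in law to $G_\delta(\psi)=\int_{J_\delta}\psi'B\,d\mu$, jointly for any two values of $\delta$.

Flat blocks are finite, so dominated convergence gives $\|b-b^{[m]}\|_\varphi\to0$ as $m\to\infty$. Proposition 5.2 for the restriction of $\mu$ to the complement of $J_\delta$, together with Lemma 5.1(e), now yields

$$\lim_{\delta\downarrow0}\ \sup_n\ \mathbb E\sup_\psi|\mathcal D_n(\psi)-\mathcal D_n(\psi;J_\delta)|=0 .$$

By Fatou's lemma, $(G_\delta)$ is Cauchy in $L^1(\mathbb P;C(\Psi_\varphi))$ as $\delta\downarrow0$. Its limit $G$ is centered Gaussian with covariance (4). The approximation theorem in Billingsley (1968, Theorem 4.2) completes the proof. ∎

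**Proof of Lemma 5.4.** Let $d(v)=\lceil L(v)\rceil$ for $v\le1$ and $d(v)=1$ for $v>1$. Take a Poisson process on $\mathbb Z\times(0,\infty)$ whose intensity is counting measure times $dv/d(v)$. Say that a point $(i,v)$ *covers* the times $i,\dots,i+d(v)-1$. Let $Y_j$ be the least mark $v$ of a point covering $j$, and put $U_j=1-e^{-Y_j}$.

The marks covering $j$ form a Poisson process of unit rate, so $U_j$ is uniform. Stationarity, property (b) and independence for $L=1$ are clear.

Let $m\ge1$. After deleting the points that cover both $0$ and $m$, the families $(Y_j)_{j\le0}$ and $(Y_j)_{j\ge m}$ depend on disjoint parts of the Poisson process. The probability that any point is deleted is at most

$$\int(1-m/d(v))^+\,dv\le\operatorname{Leb}\{v\le1:L(v)>m\}.$$

So $\alpha(m)\le3\operatorname{Leb}\{L>m\}$, which gives $\alpha^{-1}(u)\le1+L(u/3)\le4L(u)$.

Put $\gamma_j(x)=\int_0^x(1-|j|/d(v))^+dv$. Then $\mathbb P(Y_0>x,Y_j>y)=\exp(-x-y+\gamma_j(x\wedge y))$. Hence $B$ has covariance $(1-s)(1-t)h(s\wedge t)$, where

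$$h(1-e^{-x})=\sum_{j\in\mathbb Z}\big(e^{\gamma_j(x)}-1\big).$$

The series converges locally uniformly, because $\gamma_j(x)\le x$ and $\sum_j\gamma_j(x)=\int_0^xd(v)\,dv<\infty$. For $t\le1/2$ put $x=-\ln(1-t/2)$ and $y=-\ln(1-t)\le2t$. Then

$$h(t)-h(t/2)\ge\int_x^yd(v)\,dv\ge\frac t2L(2t)\ge\frac{tL(t)}4 .\qquad∎$$

**Proof of Lemma 5.5.** We have $\chi_k(t)\le\min(M_kt,2\varphi_k)$. If $l$ lies at least two blocks after $k$, then $M_l\ge2M_k$ and $\varphi_l\le\varphi_k/2$. Summing geometric series gives

$$\sum_{k\in\pi,\ 2^{-k}\ge t}M_kt\le4\varphi(t),\qquad\sum_{k\in\pi,\ 2^{-k}<t}2\varphi_k\le8\varphi(t).$$

Thus $\chi_\pi\le\varphi/2$, and $\psi_\pi$ is a Lipschitz continuous concave distortion function.

For $\pi\neq\emptyset$ let $t_*=2^{1-\min\pi}$. On $[0,t_*]$ admissibility gives $\varphi\ge2\iota$, so $\psi_\pi\le\varphi/2+\iota\le\varphi$ there. On $[t_*,1]$ the function $\psi_\pi$ is affine and $\varphi$ is concave, so the inequality persists.

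Finally, $|\chi_\pi''(v)|\le\varphi(v)/v^2$ almost everywhere, and the right side is nonincreasing. For $u\ge t/2$ the last claim follows from Taylor's formula. For $u<t/2$, concavity bounds its left side by $\chi_\pi(t)\le\varphi(t)$. ∎

**Proof of Proposition 5.6.** For admissible $k\le m$ put

$$G_k=\int_J\chi_k'B\,d\mu=\int_0^{1/2}f_k(u)\,dW(h(u)),\qquad f_k(u)=\int_{J\cap[u,1)}(1-t)\chi_k'(t)\,\mu(dt).$$

Then $24\,T=\sum_j\max_kG_k^+$, where $k$ runs over the admissible indices $k\le m$ in $K_j$ and an empty maximum is zero. For $k\le l\le m$ we have $f_k\ge M_k\mu(I_l)/2$ on $I_{l+1}$. By Lemma 5.4(c),

$$\int_{I_{l+1}}f_k^2\,dh\gtrsim M_k^2a_l^2 .\tag{10}$$

The same computation with $\chi_k'$ replaced by $1$ proves the third assertion.

Let $K_j$ be linear, with $k_j\le m$. If $k_j$ is admissible, then (10) and (7) give

$$\mathbb EG_{k_j}^+\gtrsim M_{k_j}\Big(\sum_{l=k_j}^ma_l^2\Big)^{1/2}\gtrsim\|b^{[m]}1_{K_j}\|_2 .$$

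Otherwise $j\le1$, and the contribution of the block to $\|b^{[m]}\|_\varphi$ is at most $16\|a^{[m]}\|_2$.

Let $K_j$ be flat. Consider the indices of the $i$ largest entries of $b^{[m]}$ in $K_j$, and let $\beta>0$ be the smallest of these entries. If at least half of the indices are not admissible, then $j\le1$, and by (7)

$$\beta\sqrt{\log_2(1+i)}\le\beta\sqrt i\lesssim\|a^{[m]}\|_2 .$$

Otherwise at least $i/6$ of them are admissible and congruent modulo $3$. If $k<l$ are two such indices, then $f_l=0$ on $I_{k+1}$. By (10) and (7), the corresponding variables $G_k$, together with $0$, have mutual $L^2$-distances $\gtrsim\beta$.

Sudakov's inequality (Ledoux and Talagrand (1991), Theorem 3.18) states that $r$ centered jointly Gaussian variables with mutual distances at least $\eta$ have expected maximum at least $c\eta\sqrt{\ln r}$. Hence $\mathbb E\max_kG_k^+\gtrsim\beta\sqrt{\log_2(1+i)}$. Maximizing over $i$ and summing over the blocks proves the first assertion.

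By the Gaussian Poincaré inequality, $\operatorname{Var}T$ is at most the largest variance $v$ of the variables in the maximum. Since the empty selection is allowed, $T$ dominates their positive parts, so $\mathbb ET\ge\sqrt v\ \mathbb E\,W(1)^+$. This proves the second assertion. ∎

## 7 Proof of the main results

We begin with an inequality used in both lower bounds. For $m$, $\delta$ and $J$ as in Proposition 5.6, put $T_n=\max_\pi\int_J\chi_\pi'Z_n\,d\mu$, the maximum being over the same selections. Lemma 5.5 gives

$$\sup_\psi\mathcal D_n(\psi)\ge T_n-\Delta_n,\tag{11}$$

where

$$\Delta_n=\max_\pi|\mathcal D_n(\psi_\pi;(0,\delta])|+\sup_\psi|\mathcal D_n(\psi;(\tfrac12,1))|+\Big|\int_JZ_n\,d\mu\Big|+\frac4{\sqrt n}\int_J\frac{\varphi(t)Z_n(t)^2}{t^2}\,\mu(dt).$$

To pass from this supremum to a single risk measure, let $\ell(\psi)=\rho_\psi(F)-\rho_\iota(F)=\int(\psi-\iota)\,d\mu$. For $0\le z\le\ell(\varphi)$ define

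$$\rho^z=\sup\{\rho_\psi:\ \psi\in\Psi_\varphi,\ \ell(\psi)\le z\}\in\mathcal R_\varphi .$$

Every $\psi\in\Psi_\varphi$ with $\ell(\psi)=z$ attains this supremum at $F$. Hence

$$\sqrt n[\rho^z(F_n)-\rho^z(F)]\ge\mathcal D_n(\psi)\quad\text{whenever }\ell(\psi)=z.\tag{12}$$

We also use the Harris–FKG inequality: two increasing functions of independent variables, or of a Poisson process, are nonnegatively correlated (Last and Penrose (2017), Theorem 20.4, for the Poisson case).

**Proof of Theorem 4.1(a).** Statements 1 and 2 follow from (6), Proposition 5.2 and Lemma 5.1(e). For statement 4 we follow Belomestny and Krätschmer (2012) and use the delta method for suprema (Römisch (2006)). If $f\in C(\Psi)$ and $g_n\to g$ in $C(\Psi)$, then $\sqrt n[\max(f+g_n/\sqrt n)-\max f]$ tends to the maximum of $g$ over the maximizers of $f$. Apply this with $f(\psi)=\rho_\psi(F)$ and Proposition 5.3. ∎

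**Proof of Theorem 4.1(b).** Let $X_i=q_F(U_i)$, with $(U_i)$ from Lemma 5.4.

*Case 1: (AV′) fails.* Suppose that $\|a\|_2=\infty$. With $J$ as above, write $\mathcal D_n(\iota)=S_n+S_n'$, where $S_n=\int_JZ_n\,d\mu$. Both summands are increasing functions of the Poisson process. One of the events $\{S_n'\ge0\}$ and $\{S_n'\le0\}$ has probability at least $1/2$. The Harris–FKG inequality therefore gives

$$\mathbb P(|\mathcal D_n(\iota)|>x)\ge\tfrac12\min\{\mathbb P(S_n>x),\mathbb P(S_n<-x)\}.$$

By Lemma 5.1(d) and Proposition 5.6, $S_n$ has a centered normal limit whose variance tends to infinity with $m$. So $\liminf_n\mathbb P(|\mathcal D_n(\iota)|>x)\ge1/4$ for every $x>0$, and tightness fails for $\rho_\iota$. If instead $\|\bar a\|_2=\infty$, the same argument applies to $X_i=q_F(1-U_i)$.

*Case 2: (AV′) holds and (AB′) fails.* Fix $m$. Apply Proposition 5.2 and (8) to $\mu|_{(0,\delta]}$, with each of the finitely many $\psi_\pi$ in the role of $\varphi$. This shows that for small $\delta$ the first term of $\Delta_n$ has expectation at most $1$, for all $n$. The second and third terms have expectation $\lesssim\|\bar a\|_2+\|a\|_2$. The expectation of the last term tends to zero. Thus $\limsup_n\mathbb E\Delta_n\le C$, with $C$ independent of $m$.

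By Lemma 5.1(d), $T_n\to T$ in law. By Proposition 5.6, $\mathbb ET\to\infty$ as $m\to\infty$, and the Paley–Zygmund inequality gives $\mathbb P(T>\mathbb ET/2)\ge1/30$ for large $m$. Now (11) yields

$$\liminf_n\mathbb P\Big(\sup_\psi\mathcal D_n(\psi)>\mathbb ET/4\Big)\ge\frac1{30}-\frac{4C}{\mathbb ET}.$$

So $\sup_\psi\mathcal D_n(\psi)$ is not bounded above in probability.

For $v\in[0,1]$ let $\vartheta_v\in\Psi_\varphi$ be the piecewise linear interpolant of $\varphi$ at $0,v,1$. By (8), $\varphi$ is not Lipschitz continuous, so $\vartheta_v<\varphi$ on $(0,v)$. Since (AB′) fails, $\mu((0,v))>0$ for all $v>0$. Therefore $\ell(\vartheta_v)<\ell(\varphi)$ for all $v\in[0,1]$, where $\vartheta_0=\vartheta_1=\iota$.

The map $v\mapsto\ell(\vartheta_v)$ is continuous. We can thus choose $z$ with $\max_v\ell(\vartheta_v)<z<\ell(\varphi)$. All $\vartheta_v$ enter the definition of $\rho^z$, and so $\psi_{\rho^z}=\varphi$.

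Choose $M$ so large that $\psi^*=\varphi\wedge M\iota$ satisfies $\ell(\psi^*)>z$. Then choose $\theta\in(0,1)$ with $\theta\ell(\varphi)\le z\le(1-\theta)\ell(\psi^*)$. For each $\psi\in\Psi_\varphi$ there is $\beta\in[0,1]$ such that $\ell$ takes the value $z$ at $\theta\psi+(1-\theta)[\beta\psi^*+(1-\beta)\iota]$. By (12),

$$\sqrt n[\rho^z(F_n)-\rho^z(F)]\ge\theta\sup_\psi\mathcal D_n(\psi)-|\mathcal D_n(\psi^*)|-|\mathcal D_n(\iota)| .$$

The last two terms are tight, by Proposition 5.2 and (8) for the Lipschitz function $\psi^*$. Hence the left side is not tight. ∎

**Proof of Theorem 3.1.** Take $L=1$ in Theorem 4.1, and note that each of statements 2 and 4 implies statement 1. ∎

**Proof of Theorem 3.2.** Now $L=1$, $N=\lfloor\log_2n\rfloor$ and $1/(2n)\le\tau<1/n$. Put

$$R=\sqrt n\sup_{\rho\in\mathcal R_\varphi}\mathbb E|\rho(F_n)-\rho(F)| .$$

Every $Y=\mathcal D_n(\psi;J)$ is a nonincreasing function of $U_1,\dots,U_n$. For a decreasing event $E$, the Harris–FKG inequality applied to $\mathcal D_n(\psi)-Y$ gives

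$$\operatorname{Cov}(Y,1_E)\le\operatorname{Cov}(\mathcal D_n(\psi),1_E)\le\mathbb E|\mathcal D_n(\psi)|.\tag{13}$$

The choice $E=\{Y>\mathbb EY\}$ yields

$$\mathbb E|Y-\mathbb EY|\le2\,\mathbb E|\mathcal D_n(\psi)|.\tag{14}$$

*Step 1: the extreme tail.* Use (13) with $J=(0,1/n]$ and $E=\{\min_iU_i\le1/n\}$. Outside $E$ the function $H_n$ vanishes on $J$, and $\mathbb P(E^c)\ge1/4$. Hence $\sqrt n\int_J\mathbb E\psi(H_n)\,d\mu\le4\mathbb E|\mathcal D_n(\psi)|$. By Jensen's inequality $\psi-\mathbb E\psi(H_n)\ge0$ on $(0,1)$, so $\sqrt n\int_J[\psi-\mathbb E\psi(H_n)]\,d\mu\le-\mathbb E\mathcal D_n(\psi)$. Adding the two bounds,

$$\sqrt n\int_{(0,1/n]}\psi\,d\mu\le5\,\mathbb E|\mathcal D_n(\psi)|.\tag{15}$$

*Step 2: the upper bound.* Let $J$ and $\sigma$ be as in Lemma 5.1(c), with $l\le N$. The variance of $\int_JZ_n\,d\mu$ is $\iint_{J^2}(s\wedge t-st)\,d\mu\,d\mu\gtrsim\sigma^2$. The bound on the $p$-th moment and Hölder's inequality then give

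$$\mathbb E\Big|\int_JZ_n\,d\mu\Big|\gtrsim\sigma .\tag{16}$$

Apply (14)–(16) with $\psi=\iota$, both to $(X_i)$ and to $(-X_i)$. We obtain

$$\|a^{[N]}\|_2+\|\bar a^{[N]}\|_2+\sqrt n\int_{(0,\tau]}t\,\bar\mu(dt)\lesssim\mathbb E|\mathcal D_n(\iota)|\le R .\tag{17}$$

Together with (6) and Proposition 5.2, this proves the upper bound. In view of (15) for $\psi=\varphi$, the lower bound reduces to $\|b^{[N]}\|_\varphi\lesssim R$.

*Step 3: single entries.* Let $k\le N$ and $v=1\wedge C2^{-k}$, with $C>1$ to be chosen. We can write $\vartheta_v(u)=\gamma u-\gamma'(u-v)^+$, where $0\le\gamma'\le\gamma$ and $\gamma\ge M_k/C$. For $t\in I_k$ and $v<1$,

$$\mathbb E(H_n(t)-v)^+\le\frac{\operatorname{Var}H_n(t)}{v-t}\le\frac1{(C-1)n},$$

and for $v=1$ the left side vanishes. Also $\mu(I_k)/\sqrt n\le\sqrt2\,a_k$. Thus $Y=\mathcal D_n(\vartheta_v;I_k)$ satisfies

$$\mathbb E|Y-\mathbb EY|\ge\gamma\Big(\mathbb E\Big|\int_{I_k}Z_n\,d\mu\Big|-\frac{2\sqrt2\,a_k}{C-1}\Big).$$

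For a large universal $C$, the bounds (16), (14) and (7) give

$$\max_{k\le N}b_k\lesssim R .\tag{18}$$

*Step 4: the full norm.* Use (11) with $m=N$ and $\delta=\tau$. The first three terms of $\Delta_n$ have expectation $\lesssim R$, by (15), (17), Proposition 5.2 and Lemma 5.1(c). The last term has expectation at most $4\int_J\varphi(t)t^{-1/2}(nt)^{-1/2}\mu(dt)$, which is $\lesssim R$ by (9) and (18).

Mason and van Zwet (1987, Theorem 1) construct $Z_n$ and a Brownian bridge $B$ on one probability space so that, with universal constants,

$$\mathbb P\Big(\sqrt n\sup_{t\le d/n}|Z_n(t)-B(t)|>c_1\ln d+x\Big)\le c_2e^{-c_3x},\qquad1\le d\le n,\ x\ge0 .$$

Taking $d=\lceil nt\rceil$ gives $\mathbb E|Z_n(t)-B(t)|\lesssim n^{-1/2}(nt)^{1/4}$ on $J$. Since $\chi_\pi'(t)\le\varphi(t)/t$, (9) and (18) give

$$\mathbb E|T_n-T|\lesssim\int_J\varphi(t)t^{-1/2}(nt)^{-1/4}\mu(dt)\lesssim R .$$

Proposition 5.6, (17) and (11) now show that $\|b^{[N]}\|_\varphi\lesssim R+\mathbb E\sup_\psi\mathcal D_n(\psi)$.

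Finally let $z=\ell(\varphi)/2$. For each $\psi\in\Psi_\varphi$ there is $\beta\in[0,1]$ such that $\ell$ equals $z$ at $\frac12\psi+\frac12[\beta\varphi+(1-\beta)\iota]$. By (12),

$$\sup_\psi\mathcal D_n(\psi)\le2\sqrt n[\rho^z(F_n)-\rho^z(F)]+|\mathcal D_n(\varphi)|+|\mathcal D_n(\iota)| .$$

The right side has expectation at most $4R$. ∎

**Proof of Corollary 3.3.** Condition (5) persists when $\lambda$ is decreased. If it holds with $\lambda=2^{-m}$, all blocks have length at most $m$. Conversely, if all blocks have length at most $m$, then for $t\le1/2$ the interval $[2^{-2m}t,t]$ contains two consecutive points $2^{-k_j}$. So (5) holds with $\lambda=2^{-2m}$.

If the lengths are at most $m$, then $\|b\|_\varphi\le\|b\|_1\le m\|b\|_\varphi$.

If they are unbounded, choose disjoint sets $E_i$, $i\ge1$, each consisting of $4^i$ indices from a single block. Put $b_k=4^{-i}$ on $E_i$ and $b_k=0$ elsewhere. Then $\|b\|_1=\infty$, while $\|b\|_2\le1$ and, by (3), $\|b\|_\varphi\le1$. This sequence arises from a measure $\mu$ on $(0,1/2]$ with constant density on each $I_k$, that is, from $q_F(u)=-\mu([u,1))$. Condition (2) holds because $\int\varphi\,d\mu\le\sum_k2^{-k/2}b_k$. Condition (AV) holds by (7) and Lemma 5.1(e). ∎

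## A Appendix: proof of Lemma 5.1

We use the covariance, Rosenthal and Fuk–Nagaev inequalities of Rio (2017, Theorems 1.1, 6.3 and 6.2). Let $\xi_i=f(U_i)$ be centered, and let $Q$ be a nonincreasing majorant of the upper quantile function of $|\xi_1|$. Put $S_n=\sum_{i=1}^n\xi_i$ and $s_n^2=\sum_{i,j=1}^n|\operatorname{Cov}(\xi_i,\xi_j)|$. Under (AM), for fixed $p>2$,

$$s_n^2\lesssim n\int_0^1LQ^2,\qquad\mathbb E|S_n|^p\lesssim s_n^p+n\int_0^1L^{p-1}Q^p .\tag{19}$$

If $|\xi_1|\le1$, $r\ge1$, and $v\in(0,1]$ satisfies $2C_0L(v)\le\lambda/r$, then

$$\mathbb P(|S_n|\ge4\lambda)\le4\Big(1+\frac{\lambda^2}{rs_n^2}\Big)^{-r/2}+\frac{4nv}\lambda .\tag{20}$$

Fix $p>2$ with $(p-1)\kappa<1$. Since $L(u)\le(t/u)^\kappa L(t)$ for $u\le t$,

$$tL(t)\le\Lambda(t):=\int_0^tL\lesssim tL(t),\qquad\int_0^tL^{p-1}\lesssim tL(t)^{p-1}.\tag{21}$$

**(a)** For the centered indicator of an interval of length $v$ we may take $Q=1_{(0,v)}+v$. Then (19) and (21) give $s_n^2\lesssim nvL(v)$.

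**(b)** Write $A=A_n(t)\ge1/4$ and $Y=|Z_n(t)|/\sqrt{tL(t)}$. Put

$$\varepsilon=\frac{1-\kappa}4,\qquad r=4(4A)^\varepsilon,\qquad\lambda=\frac{xL(t)\sqrt A}4,\qquad y=\frac\lambda{2C_0rL(t)}=\frac{x(4A)^{1/2-\varepsilon}}{64C_0}.$$

For $x\ge x_0:=64C_0$ we have $y\ge1$, so $v=ty^{-1/\kappa}$ is permitted in (20). The second term there is

$$\lesssim x^{-1}\sqrt A\,y^{-1/\kappa}\lesssim x^{-1-1/\kappa}A^{-\varepsilon/\kappa}\lesssim x^{-2}A^{-\varepsilon}.$$

By the proof of (a), $\lambda^2/s_n^2\ge c'x^2$ for some $c'>0$. If $c'x^2\le r$, the first term is at most $4e^{-c'x^2/4}$. Otherwise it is at most $4\cdot2^{1-r/2}r/(c'x^2)\lesssim x^{-2}A^{-\varepsilon}$. Thus $\mathbb P(Y\ge x)\lesssim e^{-cx^2}+x^{-2}A^{-\varepsilon}$, and integration gives (b).

**(c)** For an interval $J\subseteq(0,1/2]$ put $g_J(u)=\mu(J\cap[u,1))$ and

$$\sigma(J)^2=\int_0^1Lg_J^2=\iint_{J^2}\Lambda(s\wedge t)\,\mu(ds)\,\mu(dt).$$

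This quantity is superadditive over adjacent intervals. For $s\in I_k$ and $t\in I_l$,

$$\Lambda(s\wedge t)\lesssim2^{-(1-\kappa)|k-l|/2}\sqrt{sL(s)\,tL(t)},$$

and the reverse bound holds when $k=l$. Therefore, if $J$ is a union of consecutive $I_k$,

$$\sum_{I_k\subseteq J}a_k^2\lesssim\sigma(J)^2\lesssim\sum_{I_k\subseteq J}a_k^2 .\tag{22}$$

We have $\int_JZ_n\,d\mu=S_n/\sqrt n$ for $f=g_J-\int g_J$. Take $Q=g_J+\int g_J$, so that $\int LQ^2\lesssim\sigma(J)^2$. The variance bound follows from (19).

Now let $J\subseteq(\tau,1/2]$ be any interval. Then $Q$ is constant on $(0,\tau]$, so $\tau L(\tau)Q(\tau)^2\lesssim\sigma(J)^2$. Since $A_n(\tau)\ge1/4$, this gives $L(\tau)Q(\tau)\lesssim\sqrt n\,\sigma(J)$. Splitting the integral at $\tau$ and using (21),

$$\int_0^1L^{p-1}Q^p\lesssim[L(\tau)Q(\tau)]^{p-2}\sigma(J)^2\lesssim n^{p/2-1}\sigma(J)^p .$$

Hence $\mathbb E|\int_JZ_n\,d\mu|^p\lesssim\sigma(J)^p$ by (19).

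By Móricz (1976, Theorem 1), if the $p$-th moments of all consecutive sums of finitely many variables are bounded by a fixed power greater than one of a superadditive function, then the maximal partial sum obeys the same bound up to a constant. Apply this to finite partitions of $J$ into intervals and singletons. Refining the partitions so that they exhaust the rational points and the atoms of $\mu$ proves (c).

**(d)** Since $L$ is integrable, $\sum_i\alpha(i)<\infty$. The central limit theorem for bounded stationary sequences with summable mixing coefficients (Ibragimov (1962)) gives convergence of the finite-dimensional distributions. By (a), the increments of $Z_n$ and of the limit have variances $\lesssim|t-s|^{1-\kappa}$. So the Gaussian limit has a continuous version. Moreover, step functions on fine grids approximate $Z_n$ and $B$ in mean square in $L^2(J,\mu)$, uniformly in $n$. This proves (d).

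**(e)** For $J=(0,1/2]$ we have $g_J(u)=q_F(\tfrac12+)-q_F(u)$ on $J$. The corresponding function for $\bar\mu$ equals $q_F(1-u)-q_F(\tfrac12+)$ almost everywhere on $J$. Since $L$ is integrable, (e) follows from (22). ∎
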